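\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,textwidth=5.5in,textheight=9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\Expect}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\filtration}{\mathcal{F}}
\newcommand{\fdr}{\mathrm{FDR}}
\newcommand{\sfdr}{\mathrm{sFDR}}
\newcommand{\oracle}[1]{\widehat{\mathrm{FDP}}{}^{\delta}_{\mathrm{#1}}}
\newcommand{\lord}{\textsc{lord}}
\newcommand{\saffron}{\textsc{saffron}}
\newcommand{\addis}{\textsc{addis}}

\title{A sign argument for online false discovery rate control\\ with memory decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This article gives a short, self-contained proof of the main theorem of
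  Rebjock, Kurt, Januschowski and Callot: a monotone online rule that keeps its
  discounted estimate of the false discovery proportion below $\alpha$ controls
  the smoothed decaying memory false discovery rate at level $\alpha$.
  Earlier proofs go through a leave-one-out lemma or a correlation inequality.
  We replace both by the observation that a rejection indicator minus its
  threshold changes sign only once.
  The proof needs slightly less than the independence assumed in the original
  paper. We also show that super-uniformity given the past, the only
  distributional assumption displayed in the original statement, does not
  suffice by itself.
\end{abstract}

\section{Introduction}

An anomaly detector that turns each observation of a time series into a
$p$-value must decide, one observation at a time, when to raise an alarm.
A useful requirement is that the expected share of false alarms, or false
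discovery rate (FDR)~\cite{BH}, stays below a target $\alpha$.
Sequential rules of this kind go back to $\alpha$-investing~\cite{FS} and include
\lord~\cite{JM,RYWJ}, \saffron~\cite{RZWJ} and \addis~\cite{TR}.
Their thresholds vanish during long stretches without a discovery.
Building on the decaying memory FDR of~\cite{RYWJ}, Rebjock, Kurt, Januschowski
and Callot~\cite{RKJC} designed rules whose thresholds have a positive floor.
Their main theorem~\cite[Proposition~1]{RKJC} gives the error guarantee, and its
proof delegates the probabilistic work to a super-uniformity lemma
from~\cite{RYWJ}.

Our main contribution is a proof of this theorem that takes one paragraph and
uses no lemma.
Once the other $p$-values are fixed, the difference between a rejection
indicator and its threshold changes sign at the threshold.
The random denominator of the FDR can therefore be replaced by its value at that
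point, which is a constant.
The device is classical: it is the one in the usual proofs of the
Neyman--Pearson lemma~\cite{LR} and of Chebyshev's inequality for monotone
functions.
The same step handles \saffron{} and \addis, for which~\cite{RKJC} imports a
second lemma.

A second contribution concerns the hypothesis.
Section~3 of~\cite{RKJC} adopts independence of each null $p$-value from all the
others as a standing assumption, and the imported lemma requires independence.
The statement of the theorem, however, displays only super-uniformity given the
past.
We prove the theorem under a condition weaker than the standing assumption, and
we show that it is false under the displayed condition alone.

Section~\ref{sec:setting} fixes notation and Section~\ref{sec:background} recalls
the known proofs.
The new proof is in Section~\ref{sec:main}.
Section~\ref{sec:dependency} examines the hypothesis and
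Section~\ref{sec:conclusion} concludes.
Proofs of the secondary statements are collected in the appendix.

\section{Problem Formalization: Online testing with memory decay}\label{sec:setting}

\paragraph{Decision rules.}
Fix a time $T$, hypotheses $H_1, \dots, H_T$ with $p$-values
$p_1, \dots, p_T \in [0,1]$, and the set $\nulls \subseteq \{1, \dots, T\}$ of
true nulls.
A rule is given by thresholds and rejection indicators
\begin{equation*}
  \alpha_t = f_t(R_1, \dots, R_{t-1}) \in [0,1]
  \quad\text{and}\quad
  R_t = \ones\{p_t \leq \alpha_t\}.
\end{equation*}
It is \emph{monotone} if every $f_t$ is coordinatewise non-decreasing.
Requiring $\alpha_t \leq 1$ loses nothing, since capping at $1$ preserves the
decisions and monotonicity and can only lower the oracle below.

\paragraph{Error rate and oracle.}
For a discount $\delta \in (0,1]$ and a smoothing parameter $\eta > 0$, let
\begin{equation*}
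  R_\delta(T) = \sum_{t \leq T} \delta^{T-t} R_t,
  \qquad
  V_\delta(T) = \sum_{t \in \nulls} \delta^{T-t} R_t,
  \qquad
  D = R_\delta(T) + \eta.
\end{equation*}
The quantity to be kept below $\alpha \in (0,1)$ and its observable estimate,
called the oracle in~\cite{RKJC}, are
\begin{equation*}
  \sfdr_\delta(T) = \Expect\left[\frac{V_\delta(T)}{D}\right]
  \quad\text{and}\quad
  \oracle{LORD}(T) = \frac{\sum_{t \leq T} \delta^{T-t} \alpha_t}{D}.
\end{equation*}

\paragraph{Null $p$-values.}
Write $p_{-t} = (p_s)_{s \leq T,\, s \neq t}$. Our assumption is
\begin{equation}\label{eq:others}
  \Prob\{p_t \leq u \mid p_{-t}\} \leq u
  \quad\text{for all } t \in \nulls \text{ and } u \in [0,1].
\end{equation}
It holds in the setting of~\cite{RKJC}, where each null $p$-value is
super-uniform and independent of all the others.
The non-null $p$-values may depend on each other arbitrarily.
With $\filtration^{t} = \sigma(R_1, \dots, R_t)$, condition~\eqref{eq:others}
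implies
\begin{equation}\label{eq:past}
  \Prob\{p_t \leq u \mid \filtration^{t-1}\} \leq u
  \quad\text{for all } t \in \nulls \text{ and } u \in [0,1],
\end{equation}
which is relation~(3) of~\cite{RKJC}.

\section{Background: Proofs of online FDR control}\label{sec:background}

The work lies in showing that $\Expect[R_t/D] \leq \Expect[\alpha_t/D]$ for a
null index $t$, although $D$ depends on $p_t$ through every later decision.
We know of two arguments.

\paragraph{Leave-one-out.}
The lemma used in~\cite{RKJC} is~\cite[Lemma~1]{RYWJ}, which extends a lemma
of~\cite{JM}. A compact account of the method is~\cite[Lemma~1]{WR}.
One runs the rule a second time with a rejection forced at time $t$, calls the
resulting denominator $\tilde D$, and checks three facts:
\begin{enumerate}[label=L.\arabic*]
  \item \label{item:agree}
    If $R_t = 1$, the two runs agree at all later times, so $\tilde D = D$.
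  \item
    The pair $(\alpha_t, \tilde D)$ is independent of $p_t$.
  \item
    By monotonicity, the second run dominates the first, so $\tilde D \geq D$.
\end{enumerate}
They give, in turn,
$\Expect[R_t/D] = \Expect[R_t/\tilde D] \leq \Expect[\alpha_t/\tilde D]
\leq \Expect[\alpha_t/D]$.
For \saffron{} a reverse inequality is added~\cite{RZWJ}, and for \addis{} both
inequalities are taken conditionally on $p_t$ not being discarded~\cite{TR}.

\paragraph{Negative correlation.}
The closest argument to ours is that of Fisher~\cite[Section~3.1]{Fisher}, given
for the undiscounted FDR.
It treats the number of rejections as a non-increasing function of the
$p$-values.
From a conditional positive dependence property of the whole vector of
$p$-values, it deduces that $R_t$ and $1/D$ are negatively correlated given the
past, and it then applies super-uniformity.
We borrow this view of monotonicity.
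We also borrow, from the offline analysis of Blanchard and
Roquain~\cite[Proposition~3.3]{BR}, the idea of conditioning on $p_{-t}$ so that
the denominator becomes a monotone function of one variable.

\paragraph{Other oracles.}
Recent rules based on $e$-values~\cite{eGAI,SCORE} avoid the difficulty by
dividing the cost of each test by a rejection count known before that test.
This is a different constraint on the thresholds, so those results do not give
the theorem considered here.

\section{Circumventing the super-uniformity lemma}\label{sec:main}

\paragraph{\lord{} with memory decay.}
The following statement contains~\cite[Proposition~1]{RKJC} under that paper's
standing assumption, for every monotone rule and all $\delta$, $\eta$ and $T$.

\begin{proposition}\label{prop:main}
  Let the rule be monotone and let the $p$-values satisfy~\eqref{eq:others}.
  If $\oracle{LORD}(T) \leq \alpha$ almost surely, then
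  $\sfdr_\delta(T) \leq \alpha$.
\end{proposition}

\begin{proof}
  By induction on $s$, each $R_s = \ones\{p_s \leq f_s(R_1, \dots, R_{s-1})\}$
  is a non-increasing function of the $p$-values.
  Fix $t \in \nulls$ and condition on $p_{-t}$.
  Then $\alpha_t$ is a constant, and $1/D = g(p_t)$ with $g$ positive and
  non-decreasing.
  Since $R_t - \alpha_t$ is non-negative when $p_t \leq \alpha_t$ and
  non-positive when $p_t > \alpha_t$,
  \begin{equation}\label{eq:sign}
    (R_t - \alpha_t)\, g(p_t) \leq (R_t - \alpha_t)\, g(\alpha_t).
  \end{equation}
  The right side has conditional mean at most $0$ by~\eqref{eq:others}, so
  $\Expect[R_t/D] \leq \Expect[\alpha_t/D]$.
  Multiplying by $\delta^{T-t}$ and summing over $t \in \nulls$ gives
  $\sfdr_\delta(T) \leq \Expect\big[\oracle{LORD}(T)\big] \leq \alpha$.
\end{proof}

\paragraph{What has been removed.}
The leave-one-out proof treats $R_t$ and $\alpha_t$ separately, so it must
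exchange the denominator and then exchange it back, for two different reasons.
Keeping the difference $R_t - \alpha_t$ together requires only one exchange.
The constant $g(\alpha_t)$ is still a value of $1/D$ at a modified input, but
nothing has to be proved about that particular run.

In particular, fact~\ref{item:agree} is not used implicitly, because the proof
remains valid when that fact is false.
It applies unchanged to thresholds that are arbitrary non-increasing measurable
functions of the past $p$-values, a class considered in~\cite{Fisher}.
An example is $\alpha_1 = a$ and $\alpha_2 = a(1 - p_1)$ for a small $a > 0$,
where $R_2$ still depends on $p_1$ after $H_1$ has been rejected.

Compared with the correlation proof, there is no positive dependence property to
verify and no correlation inequality to derive from it.
Inequality~\eqref{eq:sign} holds pointwise, and the only probabilistic input is
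the hypothesis~\eqref{eq:others}, used once at $u = \alpha_t$.

\paragraph{A special instance.}
Let $\{\gamma_t\}$ be non-negative and non-increasing with sum $1$.
Let $\{\tilde\gamma_t\}$ be positive and non-increasing with
$\sum_{t \leq n} \delta^{n-t} \tilde\gamma_t \leq 1$ for all $n$.
Rule~(8) of~\cite{RKJC} can be written as
\begin{equation}\label{eq:rule}
  \alpha_t = \alpha \eta \tilde\gamma_t
    + \alpha \sum_{s < t} \delta^{t-s} \gamma_{t-s} R_s.
\end{equation}
It is monotone because its coefficients are non-negative.
Exchanging sums as in~\cite{RKJC} gives
\begin{equation}\label{eq:budget}
  \sum_{t \leq T} \delta^{T-t} \alpha_t
  = \alpha \eta \sum_{t \leq T} \delta^{T-t} \tilde\gamma_t
    + \alpha \sum_{s < T} \delta^{T-s} R_s \sum_{k=1}^{T-s} \gamma_k
  \leq \alpha D,
\end{equation}
so Proposition~\ref{prop:main} applies at every time $T$.
For $\delta < 1$ one may take $\tilde\gamma_t = \max(\gamma_t, 1 - \delta)$.
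Indeed, the discounted sum is at most $\sum_t \gamma_t = 1$ while
$\gamma_t > 1 - \delta$, and afterwards it evolves by
$x \mapsto \delta x + 1 - \delta$, which preserves $x \leq 1$.
The thresholds then never fall below $\alpha \eta (1 - \delta)$.

\paragraph{\saffron{} and \addis{} with memory decay.}
These rules charge each test a random cost $c_t$ in place of $\alpha_t$.
Inequality~\eqref{eq:sign} continues to hold with $R_t - c_t$ in place of
$R_t - \alpha_t$, so neither a reverse inequality nor a further conditioning is
needed.
Appendix~\ref{sec:addis} has the statement, and Appendix~\ref{sec:standard}
treats the FDR without smoothing.

\section{Dependency on the past}\label{sec:dependency}

The proof conditions on the future as well as the past.
Some restriction on the future is unavoidable: if~\cite[Proposition~1]{RKJC} is
read without the standing independence assumption, it is false.

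\begin{proposition}\label{prop:counter}
  For every $\delta \in (0,1]$ and $M > 0$ there are $\alpha$, $\eta$, $T$, a
  monotone rule and $p$-values satisfying~\eqref{eq:past} such that
  $\oracle{LORD}(T) \leq \alpha$ always, but $\sfdr_\delta(T) > M\alpha$.
\end{proposition}

See Appendix~\ref{subsec:counter} for the proof.
In the example the null $p$-values are independent uniforms, and the anomalies
stop being detectable after the first false alarm.
For $\delta = \eta = 1$, $\alpha = 0.1$ and $T = 20$ it gives
$\sfdr_\delta(T) > 0.118$.
Inflation caused by non-nulls that react to the nulls is familiar from offline
testing~\cite{Su}.

Condition~\eqref{eq:past} alone is known to control a ratio of
expectations~\cite{FS,RYWJ}.
For the expected ratio, it gives the following bound, with a logarithmic loss
reminiscent of~\cite{BY}.

\begin{proposition}\label{prop:log}
  Let the $p$-values satisfy~\eqref{eq:past}. For any rule, monotone or not,
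  with $\oracle{LORD}(T) \leq \alpha$ almost surely,
  \begin{equation*}
    \sfdr_\delta(T) \leq
    \alpha \bigg( 1 + \log\Big( 1 + \frac{1}{\eta} \sum_{t \leq T} \delta^{T-t} \Big) \bigg).
  \end{equation*}
\end{proposition}

See Appendix~\ref{subsec:log} for the proof.
For $\delta = 1$ and fixed $\eta$, the example matches this bound to leading
order: the supremum of $\sfdr_1(T)/\alpha$ over levels, admissible rules and
distributions satisfying~\eqref{eq:past} is $\log T + O(1)$.

\section{Conclusion and Limitations}\label{sec:conclusion}

The memory decay guarantees of~\cite{RKJC} for \lord, \saffron{} and \addis{}
follow from monotonicity and one pointwise sign inequality.

The earlier proofs are themselves short, and ours shares with them the reduction
to one null hypothesis at a time.
For \lord{} the saving is accordingly modest: one of the two facts about the
auxiliary run disappears, and a chain of three comparisons becomes one
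inequality and its mean.
The saving is larger for \saffron{} and \addis.
The argument does not recover Fisher's result under positive dependence.
We have not revisited the local dependency result of~\cite{RKJC}, which concerns
a ratio of expectations and uses neither lemma.

\appendix

\section{The case of \saffron{} and \addis}\label{sec:addis}

An \addis{} rule uses three levels $0 \leq \alpha_t \leq \lambda_t < \tau_t \leq 1$
and records
\begin{equation*}
  X_t = \big( \ones\{p_t \leq \alpha_t\},\ \ones\{p_t \leq \lambda_t\},\
  \ones\{p_t > \tau_t\} \big).
\end{equation*}
As in~\cite{TR}, it is monotone if $\alpha_t$, $\lambda_t$ and $1 - \tau_t$ are
coordinatewise non-decreasing functions of $X_1, \dots, X_{t-1}$.
Taking $\tau_t = 1$ gives \saffron. The cost of a test and the oracle are
\begin{equation*}
  c_t = \alpha_t \frac{\ones\{\lambda_t < p_t \leq \tau_t\}}{\tau_t - \lambda_t}
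  \quad\text{and}\quad
  \oracle{ADDIS}(T) = \frac{\sum_{t \leq T} \delta^{T-t} c_t}{D}.
\end{equation*}
Let $G_t$ be the conditional distribution function of $p_t$ given $p_{-t}$.
We assume that almost surely
\begin{equation}\label{eq:conservative}
  G_t(u) \leq \frac{u}{\tau_t}\, G_t(\tau_t)
  \quad\text{for all } t \in \nulls \text{ and } u \in [0, \tau_t].
\end{equation}
For \saffron{} this is exactly~\eqref{eq:others}.
In general it holds when each null is independent of the other $p$-values and
uniformly conservative in the sense of~\cite{TR}, for instance uniform.

\begin{proposition}\label{prop:addis}
  Let the \addis{} rule be monotone and let~\eqref{eq:conservative} hold.
  If $\oracle{ADDIS}(T) \leq \alpha$ almost surely, then
  $\sfdr_\delta(T) \leq \alpha$.
\end{proposition}

See Appendix~\ref{subsec:addis} for the proof.
Uniform conservativeness is assumed in~\cite{TR} but not displayed
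in~\cite[Proposition~3]{RKJC}, and super-uniformity cannot replace it.
Take $T = 1$, $\alpha_1 = \lambda_1 = 1/4$, $\tau_1 = 1/2$, and a null $p_1$ equal
to $1/4$ with probability $1/4$ and to $1$ otherwise.
The oracle is zero, while $\sfdr_\delta(1) = 1/(4 + 4\eta)$.

For constant $\lambda < \tau$, let $B_i = \ones\{\lambda < p_i \leq \tau\}$ and
$N(s,t) = 1 + \sum_{s < i < t} B_i$.
Rule~(9) of~\cite{RKJC} is the special instance
\begin{equation}\label{eq:addis-rule}
  \alpha_t = \min\bigg\{ \lambda,\ \alpha (\tau - \lambda)
  \Big( \eta \tilde\gamma_{N(0,t)}
  + \sum_{s < t} \delta^{t-s} \gamma_{N(s,t)} R_s \Big) \bigg\}.
\end{equation}

\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{subsec:counter}

Let $a = \alpha\delta$ and $T = 2n$.
Take $\alpha_1 = 0$ and $\alpha_t = a R_{t-1}$ for $t \geq 2$.
This rule is monotone, and
$\sum_{t \leq T} \delta^{T-t} \alpha_t = \alpha \sum_{s < T} \delta^{T-s} R_s
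\leq \alpha D$.

The even hypotheses are null, with independent uniform $p$-values.
The odd ones are non-null, with $p_1 = 0$ and
\begin{equation*}
  p_{2k+1} = \ones\{ \min(p_2, p_4, \dots, p_{2k}) \leq a \}.
\end{equation*}
Each null $p$-value is independent of all earlier $p$-values,
so~\eqref{eq:past} holds.

With probability $a(1-a)^{k-1}$, the first null $p$-value not exceeding $a$ is
$p_{2k}$.
On this event the rejections occur, almost surely, exactly at times
$1, 3, \dots, 2k-1$ and $2k$.
Thus $V_\delta(T) = \delta^{T-2k}$ and $R_\delta(T) \leq (k+1)\delta^{T-2k}$, and
\begin{equation}\label{eq:lower}
  \frac{\sfdr_\delta(T)}{\alpha}
  \geq \delta \sum_{k=1}^{n} \frac{(1 - \alpha\delta)^{k-1}}{k + 1 + \eta\,\delta^{2k-T}}.
\end{equation}
As $\alpha, \eta \to 0$ the right side tends to
$\delta \sum_{k \leq n} 1/(k+1)$, which exceeds $M$ for large $n$. \qed

\medskip
The numerical value in Section~\ref{sec:dependency} comes from~\eqref{eq:lower}
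with $n = 10$.
For $\delta = 1$ and fixed $\eta$, letting $\alpha \to 0$ in~\eqref{eq:lower}
gives the lower bound $\log T + O(1)$ stated there. For odd $T$, append a non-null
$p$-value equal to $1$.
The zero thresholds are not essential.
The rule is~\eqref{eq:rule} with $\gamma_1 = 1$ and $\tilde\gamma = 0$, and a
sufficiently small positive $\tilde\gamma$ changes the decisions up to time $T$
only on an event of arbitrarily small probability.

\subsection{Proof of Proposition~\ref{prop:log}}\label{subsec:log}

Let $A_t = \alpha^{-1} \sum_{s \leq t} \delta^{T-s} \alpha_s$, with $A_0 = 0$.
Then $A_t$ is $\filtration^{t-1}$-measurable, and $\eta \lor A_t \leq D$ almost
surely for $t \leq T$.
By~\eqref{eq:past},
\begin{equation*}
  \sfdr_\delta(T)
  \leq \sum_{t \in \nulls} \Expect\left[ \frac{\delta^{T-t} R_t}{\eta \lor A_t} \right]
  \leq \alpha\, \Expect\bigg[ \sum_{t \leq T} \frac{A_t - A_{t-1}}{\eta \lor A_t} \bigg]
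  \leq \alpha\, \Expect\bigg[ \int_0^{D} \frac{dx}{\eta \lor x} \bigg].
\end{equation*}
The integral equals $1 + \log(D/\eta)$, and
$D \leq \eta + \sum_{t \leq T} \delta^{T-t}$. \qed

\subsection{Proof of Proposition~\ref{prop:addis}}\label{subsec:addis}

Fix $t \in \nulls$ and condition on $p_{-t}$.
The three levels at time $t$ are constants, and we write $1/D = g(p_t)$.
By induction, every $X_s$ with $s \geq t$ is a non-decreasing function of $X_t$,
and hence so is $D$. It follows that
\begin{equation*}
  (R_t - c_t)\, g(p_t) \leq (R_t - c_t)\, g(\alpha_t).
\end{equation*}
Indeed, if $p_t \leq \alpha_t$ then $X_t = (1,1,0)$ and $g(p_t) = g(\alpha_t)$.
If $\lambda_t < p_t \leq \tau_t$ then $X_t = (0,0,0)$, so
$g(p_t) \geq g(\alpha_t)$, while $R_t - c_t \leq 0$.
Otherwise both sides vanish.
The right side has conditional mean at most $0$,
because~\eqref{eq:conservative} gives
\begin{equation*}
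  \Expect[c_t \mid p_{-t}]
  = \alpha_t \frac{G_t(\tau_t) - G_t(\lambda_t)}{\tau_t - \lambda_t}
  \geq \frac{\alpha_t}{\tau_t}\, G_t(\tau_t)
  \geq G_t(\alpha_t)
  = \Expect[R_t \mid p_{-t}].
\end{equation*}
Multiplying by $\delta^{T-t}$ and summing over $t \in \nulls$ gives
$\sfdr_\delta(T) \leq \Expect\big[\oracle{ADDIS}(T)\big] \leq \alpha$. \qed

\medskip
We finally check the instance~\eqref{eq:addis-rule}.
In terms of the coordinates of $X_i$ we have $B_i = (1 - X_{i,2})(1 - X_{i,3})$.
Since $\gamma$ and $\tilde\gamma$ are non-increasing, the rule is monotone.
Let $t_1 < \dots < t_m \leq T$ be the times at which $B_t = 1$.
Then $N(0, t_k) = k$ and $T - t_k \geq m - k$.
Along those $t_k$ that exceed $s$, the index $N(s, t_k)$ runs through
$1, 2, \dots$ without repetition. Therefore
\begin{equation*}
  \sum_{t \leq T} \delta^{T-t} c_t
  \leq \alpha \eta \sum_{k \leq m} \delta^{m-k} \tilde\gamma_k
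    + \alpha \sum_{s < T} \delta^{T-s} R_s \sum_{k \geq 1} \gamma_k
  \leq \alpha D.
\end{equation*}

\section{The FDR without smoothing}\label{sec:standard}

The proofs of Propositions~\ref{prop:main} and~\ref{prop:addis} use only that $D$
is a positive non-decreasing function of $R_1, \dots, R_T$.
They therefore hold with $D = R_\delta(T) \lor 1$ in the oracles, and then bound
$\fdr_\delta(T) = \Expect[V_\delta(T)/(R_\delta(T) \lor 1)]$ by $\alpha$.

For the explicit rules of~\cite[Appendix~D]{RKJC}, choose $w_0 \in (0, \alpha)$.
In~\eqref{eq:rule} and~\eqref{eq:addis-rule}, replace the factor $\alpha\eta$ on
$\tilde\gamma$ by $w_0$, and the factor $\alpha$ on the sum by $\alpha - w_0$.
The computations in~\eqref{eq:budget} and Appendix~\ref{subsec:addis} then bound
the numerator of each oracle by
$w_0 + (\alpha - w_0) R_\delta(T) \leq \alpha\,(R_\delta(T) \lor 1)$.

\end{document}
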